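# Separation and Dihedral Angles Determine a Sampled 2-complex, but not a 3-complex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Hausdorff $\varepsilon$-sample determines the abstract structure of a linearly embedded simplicial complex. We assume only that disjoint cells are at least $\ell$ apart, and that each maximal cell meets the rest of the complex along each non-free codimension-one face at an angle in $[\theta,\pi-\theta]$. The sizes and shapes of the cells are otherwise unrestricted. For 2-complexes, the largest tolerable noise is of order $\ell\theta$. For 3-complexes it is zero: for every $\varepsilon>0$, arbitrarily many non-homeomorphic 3-complexes in $\mathbb R^3$ satisfy the assumptions and share an $\varepsilon$-sample. It is also zero in dimension 2 if one cell may be a quadrilateral. In every fixed dimension, noise below a constant multiple of $\ell\theta$ still determines the maximal simplices and their gluings along common codimension-one faces. The positive results concern identifiability, and their constants are not computed.

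## 1 Introduction

Many data sets lie near spaces assembled from pieces of different dimensions, and we would like to learn from the data how those pieces fit together. Bokor, Turner and Williams [2] did this for linearly embedded graphs. Bokor Bleile [1] gave an algorithm for linearly embedded 2-complexes under thirteen geometric conditions, and proposed higher dimensions and non-triangular cells as next steps. Some of these conditions separate disjoint cells or bound dihedral angles. Others control the geometry at the corners of triangles, for instance by requiring every corner angle to be at least $\pi/6$. We determine how far one can go with the first kind of condition alone.

The closest earlier works are [1] and [2], which give sufficient conditions. Metric graph reconstruction is studied in [3], with lower bounds in [4]. For general stratified spaces, [5] tests whether two samples come from the same stratum, and [6] approximates the stratified homotopy type of suitable spaces with two strata. Statistical rates are known for unions of immersed manifolds [7] and for a single simplex under Gaussian noise [8]. Sharp sampling conditions for the homotopy type of sets of positive reach appear in [9]. As in [4] and [9], our lower bounds come from exhibiting data on which inference must fail.

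### 1.1 Contribution

Call a complex *$(\ell,\theta)$-admissible* if it satisfies the two conditions in the abstract (Assumption 1 below). Let $\varepsilon_d(\ell,\theta)$ be the supremum of the $\varepsilon\ge0$ for which any two such complexes of dimension at most $d$ with a common $\varepsilon$-sample are isomorphic. We prove that, for an absolute constant $c_2>0$,
$$c_2\,\ell\theta\le \varepsilon_2(\ell,\theta)\le 2\ell\theta,\qquad \varepsilon_d(\ell,\theta)=0\quad(d\ge3).$$

So the corner conditions of [1] are not needed for identifiability in dimension 2. The dependence on the angle also improves. A crease with dihedral angle $\pi-\theta$ requires $\varepsilon=O(\ell\theta^2)$ in [1], whereas the true order is $\ell\theta$. However, the result extends neither to tetrahedra nor to quadrilaterals, at any noise level.

Our 3-dimensional example is a ring of thin tetrahedra joined along a seam. The seam can slide almost invisibly, and sliding it changes which tetrahedra are glued together. We show that only gluings other than along common codimension-one faces can be ambiguous. In particular, admissible triangulated manifolds of any fixed dimension are identifiable, within that class, at noise of order $\ell\theta$.

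We do not give an efficient algorithm. Since our constants are not computed, we also do not recover the numerical guarantee stated in [1].

Section 2 fixes definitions, and Section 3 contains geometric lemmas. Section 4 matches the maximal cells of two nearby complexes. Section 5 proves the recovery theorem (Theorem 5.2), and Section 6 constructs the examples, ending with the main one (Theorem 6.3). The lemmas are proved in the appendices.

## 2 Definitions and Notations

A *$d$-complex* $X$ is a finite simplicial complex of dimension at most $d$, linearly embedded in some $\mathbb R^n$, with image $|X|$. Its *cells* are closed simplices. An *$\varepsilon$-sample* is a finite set $P$ with $d_H(P,|X|)\le\varepsilon$. If $d_H(|X|,|Y|)<\varepsilon$, then any sufficiently dense finite subset of $|X|$ is an $\varepsilon$-sample of both complexes. We write $B_r(x)$ for the open ball and $t_+=\max(t,0)$.

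For a cell $\rho$, let $L_\rho$ be the linear space parallel to $\operatorname{aff}\rho$. The *normal cone* $N_\rho$ consists of the non-negative multiples of the projections to $L_\rho^\perp$ of the vectors $x-z$, where $z\in\rho$ and $x$ lies in a cell containing $\rho$.

**Definition 2.1 (Ridge angle).** A *ridge* of a maximal cell $\sigma$ of positive dimension is a codimension-one face $\rho$ of $\sigma$. The cell $\sigma$ contributes a ray $\mathbb R_{\ge0}\nu$ to $N_\rho$, with $\|\nu\|=1$. The ridge is *free* if no other maximal cell contains it. Otherwise, let $N'$ be the part of $N_\rho$ contributed by the other maximal cells. The *ridge angle* is the least angle between $\nu$ and a non-zero vector of $N'$.

**Assumption 1.** Fix $\ell>0$ and $0<\theta\le\pi/2$. A complex is *$(\ell,\theta)$-admissible* if

1. any two disjoint cells are at distance at least $\ell$, and
2. the ridge angle at every non-free ridge lies in $[\theta,\pi-\theta]$.

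**Remark.** The first condition is a form of the combinatorial thickness of [10]. Assumption 1 of [1], in the notation of that paper, implies admissibility with $\ell=6(R+\varepsilon)$ and $\theta=\min(\Psi_1/2,\pi-\Psi_2)$. The factor $1/2$ arises because two directions at least $\Psi_1$ apart cannot both be closer than $\Psi_1/2$ to $-\nu$. As $\varepsilon/R\to0$, we have $\Psi_1\sim12\varepsilon/R$ and $\pi-\Psi_2\sim4\sqrt{\varepsilon/R}$.

For a vertex $v$ of $X$, let $\lambda_v:|X|\to[0,1]$ be its barycentric coordinate. On a second complex $Y$ we write $\mu_a$ instead. A point is *$r$-deep* in $\rho$ if it lies in $\rho$ and its coordinates at all vertices of $\rho$ are at least $r$.

For $v\in\sigma$, let $\lambda_v^\sigma$ be the affine extension of $\lambda_v|_\sigma$ to $\mathbb R^n$ that is constant in directions orthogonal to $\sigma$. We measure vectors relative to $\sigma$ by the seminorm
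$$|w|_\sigma=\max_v|\lambda^\sigma_v(w)-\lambda^\sigma_v(0)|.$$

## 3 Geometric Lemmas

Until Theorem 5.2, $X$ and $Y$ are $(1,\theta)$-admissible $d$-complexes in $\mathbb R^n$, and
$$d_H(|X|,|Y|)<h,\qquad \delta=h/\theta.$$
The roles of $X$ and $Y$ can always be exchanged. The proofs for this section are in Appendix A.

We begin with two consequences of separation.

**Lemma 3.1.**

(a) Each $\lambda_v$ is 1-Lipschitz on $|X|$. Hence each $\lambda^\sigma_v$ is 1-Lipschitz on $\mathbb R^n$.

(b) If $x\in|X|$ and $\lambda_v(x)\ge r$ for all vertices $v$ of $\rho$, then $|X|$ and $\operatorname{aff}\rho+N_\rho$ coincide in $B_r(x)$.

The angle condition prevents the cone at a ridge from being nearly invariant under a transverse translation.

**Lemma 3.2.** Let $\rho$ be a ridge and $K=L_\rho+N_\rho$. Let $0<e\le r\theta/100$ and $\operatorname{dist}(u,L_\rho)\le r/10$. Suppose that $w+u$ and $w-u$ are within $e$ of $K$ for every $w\in K$ with $\|w\|\le r$. Then $\operatorname{dist}(u,L_\rho)\le12e/\theta$.

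Consequently, the middle of a ridge cannot be mistaken for the middle of a maximal cell.

**Lemma 3.3.** Let $\delta\le r/500$. If $z$ is $10r$-deep in a ridge of $X$ and $y$ is $10r$-deep in a maximal cell of $Y$, then $\|y-z\|>r$.

A bundle of thin cells issuing from a distant vertex can imitate a ridge, but then the ridge must point towards that vertex. The underlying idea is the cone-splitting principle, as used for example in [11].

**Lemma 3.4.** Let $\delta\le r/500$, and let $z$ be $10r$-deep in a ridge $\rho$ of a maximal cell $\sigma$ of $X$. If $y\in|Y|$, $\|y-z\|\le r$ and $\mu_a(y)\ge10r$, then
$$\operatorname{dist}(a,\operatorname{aff}\rho)\le24\delta\max\{2,\ |a-z|_\sigma/r\}.$$

## 4 Local Structures

We now match the maximal cells of $X$ and $Y$. The difficulty is that the middle of a cell of $Y$ might be covered by the thin tips of much larger cells of $X$. We exclude this by a volume estimate.

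Below, $C$ denotes constants depending only on $d$ and a fixed parameter $\eta\in(0,1)$. We write $o(1)$ for a quantity that tends to zero with $\delta$ when $d$ and any auxiliary parameters are fixed. The convergence is uniform in $n,\theta,X,Y$ and all cells and points. The lemmas are proved in Appendix B.

Fix a maximal cell $\tau$ of $Y$ of dimension $k\ge1$, with affinely extended coordinates $\mu_0,\dots,\mu_k$. A hat denotes orthogonal projection to $\operatorname{aff}\tau$. Normalise $k$-dimensional volume so that $\operatorname{vol}\tau=1$, and let $D=B_h(0)\cap L_\tau$. Define
$$m(S)=\operatorname{vol}(\hat S+D),$$
$$Z(\eta)=\{x\in|X| : \operatorname{dist}(x,\operatorname{aff}\tau)\le h,\ \min_i\mu_i(x)\ge\eta\}.$$
The function $m$ is monotone and subadditive.

**Lemma 4.1.** Let $h<\eta/4$, $x\in Z(\eta)$ and $[x,x']\subset|X|$. Then
$$\operatorname{dist}(x',\operatorname{aff}\tau)\le h(1+4|x'-x|_\tau/\eta).$$
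If $|x'-x|_\tau\le\eta/2$, then $x'\in Z(\eta/2)$.

**Definition 4.2 (Spoke).** An *$\eta$-spoke* at $x\in Z(\eta)$ is a triple $(\rho,p,q)$ such that

1. $\rho$ is a cell of $X$ of $|\cdot|_\tau$-diameter at most $8/\eta$, and $\lambda_v(x)\ge\eta$ for all its vertices $v$;
2. $p\in\rho$, and $q$ lies in the face opposite $\rho$ of a cell properly containing $\rho$;
3. $x\in[p,q]$.

The spoke is *long* if $|q-x|_\tau\ge4$.

Moving outwards along spokes cannot lose much volume.

**Lemma 4.3.** Let $S\subset Z(\eta)$ and $0<\gamma\le1$. For each $x\in S$, suppose we are given an $\eta$-spoke $(\rho,p,q)$ and a segment $I_x$ in the first half of $[x,q]$. Suppose that $|y-x|_\tau\le2$ for all $y\in I_x$, and that $I_x$ has $|\cdot|_\tau$-length at least $\gamma\min\{1,|q-p|_\tau\}$. Let $J_x$ be the Minkowski sum $I_x+h(\rho-\rho)$. Then, for small $\delta$,
$$m(S)\le \frac C\gamma\, m\Big(\bigcup_{x\in S}J_x\Big).$$

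A long spoke must leave $\tau$, and Lemma 3.4 forces it to leave near a face of codimension two. There is little volume there.

**Lemma 4.4.** For fixed $\eta$, the set $S$ of points of $Z(\eta)$ that have a long $\eta$-spoke satisfies $m(S)=o(1)$.

We can now find a point that is deep in both complexes.

**Proposition 4.5.** There is $\eta=\eta(d)>0$ such that, for small $\delta$, some $x\in Z(\eta)$ is $\eta$-deep in a maximal cell $\sigma$ of $X$ of $|\cdot|_\tau$-diameter at most $8/\eta$.

*Proof.* Let $S_j(\eta)$ be the set of $x\in Z(\eta)$ with at least $j$ coordinates $\lambda_v(x)\ge\eta$. We find constants $\eta_1>\eta_2>\cdots>0$, depending only on $d$, such that for small $\delta$ either the proposition holds with $\eta_j$, or $m(S_j(\eta_j))\ge\eta_j$. This suffices because $S_{d+2}$ is empty.

The points that are $\frac1{2d+2}$-deep in $\tau$ have volume at least $2^{-d}$. Each is at distance less than $h$ from a point of $S_1(\frac1{4d+4})$. This gives $\eta_1$.

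Now let $\eta=\eta_j$ and suppose $m(S_j(\eta))\ge\eta$. Discard the points that have a long $\eta$-spoke. By Lemma 4.4, the remaining set $S$ has $m(S)\ge\eta/2$.

Take $x\in S$ and a vertex $v\neq x$ with $\lambda_v(x)\ge\eta$. The spoke $(\{v\},v,q)$ at $x$ has $|q-x|_\tau\ge\eta|v-x|_\tau$, so $|v-x|_\tau<4/\eta$. Hence $j$ vertices with $\lambda_v(x)\ge\eta$ span a cell $\rho$ of diameter at most $8/\eta$. If $\rho$ is maximal, we are done.

Otherwise $\rho$ belongs to an $\eta$-spoke at $x$. If $x\notin\rho$, we obtain $p$ and $q$ by splitting the barycentric expression of $x$. If $x\in\rho$, we take $p=x$ and let $q$ be a further vertex of a larger cell. This spoke is not long, and $|q-x|_\tau\ge\eta|q-p|_\tau$. So Lemma 4.3 applies with $\gamma=\eta^2/32$ to
$$I_x=\{x+s(q-x):\ \eta/32\le s\le\eta/16\}.$$

For small $h$, the set $J_x$ lies in a cell containing $x$, within $|\cdot|_\tau$-distance $\eta/2$ of $x$. By Lemma 4.1 it lies in $Z(\eta/2)$. Its points have coordinates at least $\eta/4$ at the vertices of $\rho$, and at least $\eta/(32d)$ at one further vertex. Therefore
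$$m\big(S_{j+1}(\eta/(32d))\big)\ge\eta^3/(64C),$$
which gives $\eta_{j+1}$. ∎

**Proposition 4.6.** For small $\delta$, every maximal cell $\tau$ of $Y$ has a *partner*: a maximal cell $\sigma$ of $X$, with a bijection $a\mapsto a'$ from the vertices of $\tau$ to those of $\sigma$, such that
$$|a'-a|_\tau=o(1),\qquad \operatorname{dist}(a',\operatorname{aff}\tau)\le Ch.$$

*Proof.* If $\tau$ is a vertex $a$, then $|X|\cap B_{1/2}(a)\subset B_h(a)$. A maximal cell meeting $B_h(a)$ is connected, so it lies in that ball and is a vertex.

Let $k\ge1$, and take $x$ and $\sigma$ from Proposition 4.5. By Lemma 3.1, $|X|$ coincides with $\operatorname{aff}\sigma$ in $B_\eta(x)$, and $|Y|$ coincides with $\operatorname{aff}\tau$ in $B_\eta(\hat x)$. Each of these flats therefore contains a ball of radius $\eta/2$ lying within $h$ of the other, so $\dim\sigma=k$. By Lemma 4.1, $\sigma$ lies within $Ch$ of $\operatorname{aff}\tau$.

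Let $\Delta$ be the standard $k$-simplex, with interior $\Delta^\circ$. Consider the affine map $\Delta\to\operatorname{aff}\Delta$ that sends the coordinates of a point of $\sigma$ to its $\tau$-coordinates. These maps are bounded in terms of $d$. It suffices to show that any limit $f$ of them, along a sequence with $\delta\to0$, maps $\Delta$ bijectively onto $\Delta$.

By Lemma 3.3, $f$ sends no relative interior point of a facet of $\Delta$ into $\Delta^\circ$. Hence $f(\partial\Delta)\cap\Delta^\circ=\emptyset$. On the other hand, the points $x$ show that $f(\Delta)$ meets $\Delta^\circ$. If $f$ were not injective, we would have $f(\Delta)=f(\partial\Delta)$, which is impossible. So $f$ is injective, and connectedness gives $\Delta^\circ\subset f(\Delta)$.

If $f(\Delta)\ne\Delta$, then $f(\Delta^\circ)$ contains a relative interior point of a facet of $\Delta$. This contradicts Lemma 3.3 with $X$ and $Y$ exchanged. ∎

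It follows that each $y\in\tau$ is the projection of a unique $y^*\in\operatorname{aff}\sigma$, and
$$\|y^*-y\|\le Ch,\qquad \lambda^\sigma_{a'}(y^*)=\mu_a(y)+o(1).\tag{1}$$
If $y$ is $r$-deep for a fixed $r$, then $y^*$ is $r/2$-deep in $\sigma$, and by Lemma 3.1 no other maximal cell of $X$ comes within $r/4$ of $y$. So partners are unique. Applying (1) in both directions at deep points shows that the partner of $\sigma$ is $\tau$, with the inverse vertex bijection. We write $\varphi_\tau:\tau\to\sigma$ for the simplicial isomorphism $a\mapsto a'$.

## 5 Recovery and Correctness

The point $y^*$ can lie outside $\sigma$. For a large cell, a slightly negative coordinate could put it at a large Euclidean distance from $\sigma$. This does not happen away from faces of codimension two.

**Lemma 5.1.** Fix $\eta>0$, and let $\sigma$ be the partner of $\tau$. If at most one of the coordinates of $y\in\tau$ at the vertices of $\tau$ is less than $\eta$, then there is $x\in\sigma$ with $\|x-y\|=o(1)$ and $\lambda_{a'}(x)=\mu_a(y)+o(1)$ for all vertices $a$ of $\tau$.

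**Theorem 5.2.** For every $d$ there is $c_d>0$ with the following property. Let $X$ and $Y$ be $(\ell,\theta)$-admissible $d$-complexes in any $\mathbb R^n$ with a common $\varepsilon$-sample, where $0<\varepsilon\le c_d\ell\theta$.

(a) The maximal cells of $Y$ and $X$ correspond bijectively, through simplicial isomorphisms $\varphi_\tau$. Two of these isomorphisms agree on any face that is a ridge of both their domains. The same holds for their inverses.

(b) If $|X|$ and $|Y|$ are manifolds, possibly with boundary, then $X\cong Y$.

(c) If $d\le2$, then $X\cong Y$.

*Proof.* Rescale so that $\ell=1$, and put $h=3\varepsilon$. Then $\delta\le3c_d$ is as small as we wish.

(a) Let $\rho$ be a ridge of both $\tau_1$ and $\tau_2$, and let $a$ be a vertex of $\rho$. Choose $y$ that is $\frac1{4d}$-deep in $\rho$, with $\mu_a(y)\ge3/4$. Lemma 5.1 gives two points of $|X|$ at distance $o(1)$ from each other. Their coordinates at $\varphi_{\tau_1}(a)$ and $\varphi_{\tau_2}(a)$, respectively, are at least $3/4-o(1)$. By Lemma 3.1(a), these two vertices coincide. The claim for the inverses follows by symmetry.

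(b) The open star of a vertex is a connected manifold, and it remains connected when the cells of codimension at least two are removed. So any two maximal cells at that vertex are joined by a chain of common ridges containing it. By (a), the maps $\varphi_\tau$ and their inverses assemble into mutually inverse simplicial maps.

(c) Fix a vertex $v$ of $X$. The set $U=\{x\in|X|:\lambda_v(x)\ge3/4\}$ is star-shaped about $v$, and so is connected.

Let $x\in U$, and let $y\in|Y|$ be within $h$ of $x$. We claim that some coordinate of $y$ exceeds $2/3$. Otherwise, since $d\le2$, at most one coordinate of $y$ in a maximal cell containing it is below $1/6$. Lemma 5.1 then gives a point of $|X|$ within $o(1)$ of $x$ whose coordinates are all at most $2/3+o(1)$. This contradicts Lemma 3.1(a).

Let $a(x)$ be the vertex with $\mu_{a(x)}(y)>2/3$. By Lemma 3.1(a), it does not depend on $y$ and is locally constant in $x$. Hence it is constant on $U$.

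Let $\sigma\ni v$ be maximal, with partner $\tau$. Applying (1), with $X$ and $Y$ exchanged, at a $\frac18$-deep point of $\sigma$ lying in $U$ shows that this constant is $\varphi_\tau^{-1}(v)$. So the maps $\varphi_\tau^{-1}$ assemble into a simplicial map $X\to Y$. By symmetry, the maps $\varphi_\tau$ assemble into its inverse. ∎

Thus, under the hypotheses of (c), returning any admissible 2-complex consistent with the sample recovers the correct abstract structure.

## 6 Lower Bounds

We show that Theorem 5.2(c) cannot be improved in the order of the noise, the type of the cells, or the dimension.

**Proposition 6.1.** If $\varepsilon>2\ell\theta$, then two non-isomorphic $(\ell,\theta)$-admissible triangulated discs in $\mathbb R^3$ have a common $\varepsilon$-sample.

*Proof.* Take $\ell=1$ and let $o$ be the origin. Put $a=(-2,0,0)$, $c=(0,2,0)$ and $b_t=(2\cos t,0,2\sin t)$. Let $X$ be the triangle $acb_0$, and let $Y$ consist of the triangles $aoc$ and $ocb_\theta$. Their Hausdorff distance is at most $\|b_\theta-b_0\|\le2\theta$. The only non-free ridge has angle $\pi-\theta$.

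All altitudes are at least $\sqrt2$. If two disjoint cells of $Y$ do not lie in one triangle, then their points have non-positive inner products, and one of the two cells is at least $\sqrt2$ from $o$. So both complexes are admissible. ∎

Assumption 1 makes sense without change for complexes of convex polygons.

**Proposition 6.2.** For all $\ell,\varepsilon>0$, there are two non-homeomorphic $(\ell,\pi/2)$-admissible planar complexes with a common $\varepsilon$-sample. One consists of three triangles, and the other of two triangles and a convex quadrilateral.

*Proof.* For $H\ge2$ and $t\in\{0,1\}$, let $Y_t$ consist of the polygon $\operatorname{conv}\{(\pm t,0),(\pm H,-1)\}$, the triangle $\operatorname{conv}\{(t,0),(H,0),(H,1)\}$, and the reflection of that triangle in the vertical axis. All ridges are free.

Compressing the two intervals $t\le|x|\le H$ linearly to length one does not increase distances. It turns each cell into a subcomplex of a triangulation of the unit square grid by diagonals. So disjoint cells are at least $1/\sqrt2$ apart.

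The vertical section of $|Y_t|$ over $x\in[-H,H]$ is $[-1,-s]\cup[0,s]$, where $s=(|x|-t)_+/(H-t)$. Hence $d_H(|Y_0|,|Y_1|)\le1/H$.

Removing the origin cuts $|Y_0|$ into three components, and no point does this to $|Y_1|$. Scale by $\sqrt2\,\ell$ and take $H$ large. ∎

We now come to the main example. Note that a $(\ell,\pi/2)$-admissible complex is $(\ell,\theta)$-admissible for every $\theta$.

**Theorem 6.3.** For all $\ell,\varepsilon>0$ and $M\in\mathbb N$, there are pairwise non-homeomorphic $(\ell,\pi/2)$-admissible 3-complexes $X_0,\dots,X_M$ in $\mathbb R^3$ with a common $\varepsilon$-sample.

*Proof.* By scaling, we may take $\ell=1/32$. We build a periodic wall of tetrahedra and then roll it into a ring.

*Step 1: the wall.* Fix $H>M+1$. For $i\in\{0,\dots,M\}$, let $F_i$ consist of the following tetrahedra, for $j\in\mathbb Z$:
$$T_j^-=\operatorname{conv}\{(j,0,i),\ (j+1,0,i),\ (j+\tfrac12,\pm1,-H)\},$$
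$$T_j^+=\operatorname{conv}\{(j,0,i),\ (j+1,0,i),\ (j+\tfrac12+H-i,\pm1,H)\}.$$
The lower row is upright and the upper row leans. The rows meet along a *seam* at height $i$, where $T_j^-$ and $T_j^+$ share an edge. No two tetrahedra share a triangle.

*Step 2: the walls are close.* Put
$$s_-=\frac{(i-z)_+}{H+i},\qquad s_+=\frac{(z-i)_+}{H-i},\qquad G_s=\bigcup_{j\in\mathbb Z}\left[j+\tfrac s2,\ j+1-\tfrac s2\right]\times[-s,s].$$
The horizontal section of $F_i$ at height $z\in[-H,i]$ is $G_{s_-}$. At height $z\in[i,H]$ it is $G_{s_+}+(z-i,0)$, which equals $G_{s_+}+(z,0)$ because $i$ is an integer.

We have $d_H(G_s,G_{s'})\le2|s-s'|$, and $G_0$ is a line. For $z\le0$ and for $z\ge i$, the parameters of the sections of $F_0$ and $F_i$ differ by at most $i/H$. For $0\le z\le i$, the two sections are within $2z/H$ and $2(i-z)/H$ of $G_0$, respectively, in Hausdorff distance. Hence
$$d_H(|F_0|,|F_i|)\le2M/H.$$

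*Step 3: separation.* Apply the 2-Lipschitz shear $(x,y,z)\mapsto(x-(z-i)_+,y,z)$. It is affine on each tetrahedron and makes the upper row upright. On the whole sheared wall, the barycentric coordinate of the vertex $(j,0,i)$ is
$$\left(1-\tfrac12(s_-+s_+)-|x-j|\right)_+,$$
and that of $(j+\frac12,\pm1,-H)$ is
$$\left(\min\left\{\tfrac12(s_-\pm y),\ s_-,\ 2(x-j),\ 2(j+1-x)\right\}\right)_+.$$
For the upper vertices, replace $s_-$ by $s_+$ in the last formula.

These functions are 2-Lipschitz, so the coordinates on $F_i$ are 4-Lipschitz. Given points in two cells with no common vertex, some coordinate is at least $1/4$ at one point and zero at the other. Such cells are therefore at least $1/16$ apart.

*Step 4: rolling up.* Let $N>2M+2$ be an integer and $r=N/2\pi$. Identify $x$ with $x+N$, and define
$$W(x,y,z)=\big((r+y)\cos(x/r),\ (r+y)\sin(x/r),\ z\big).$$
Place the vertices of the quotient of $F_i$ by $W$, and extend linearly over the cells. For $p=(x,y,z)$ and $p'=(x',y',z')$,
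$$\|W(p)-W(p')\|^2=(z-z')^2+(y-y')^2+4(r+y)(r+y')\sin^2\frac{x-x'}{2r}.$$
So, for large $N$, the map $W$ multiplies distances in the quotient of the slab $|y|\le1$ by factors between $0.6$ and $2$. Its second derivatives on this slab are $O(1/N)$, so the linear extension differs from $W$ by $O(H^2/N)$.

Choose $H$ large, and then $N$ large. Cells with no common vertex are then at least $1/32$ apart, and each rolled wall is at Hausdorff distance less than $\varepsilon$ from the first. Each rolled wall is embedded. Indeed, if two distinct barycentric expressions gave the same point, cancelling their common part would make two cells with no common vertex meet.

*Step 5: marking.* Attach a vertical unit edge below $W(\frac12,1,-H)$ and another above $W(\frac12+H,1,H)$, and call the result $X_i$. These are the same two segments for every $i$. The first is attached to a vertex of $T_0^-$, and the second to a vertex of $T_i^+$.

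The tetrahedra lie in $|z|\le H$. So the distance from a new edge to any old cell is attained at its point of attachment, and the separation is preserved. Each point of attachment lies on a horizontal edge of its tetrahedron, so the ridge angle there is exactly $\pi/2$. All other ridges are free. Thus $X_i$ is admissible, and a sufficiently dense finite subset of $|X_0|$ is an $\varepsilon$-sample of every $X_i$.

*Step 6: the spaces differ.* The union of the tetrahedra is the closure of the set of points with a neighbourhood homeomorphic to $\mathbb R^3$. Any homeomorphism therefore preserves this union and the pair of points of attachment.

The local cut points of the union are exactly the $N$ seam vertices, since only they have disconnected links. Removing them leaves $N$ components, one for each pair $T_j^-\cup T_j^+$. Intersection of closures arranges these components in a cycle. In $X_i$, the points of attachment lie on components at cyclic distance $i$. Hence $|X_i|$ determines $i$. ∎

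**Remark.** As Theorem 5.2(a) requires, the tetrahedra of the complexes $X_i$ match one another. What changes is which upper tetrahedron shares an edge with which lower one. If the tetrahedra were flattened to triangles, the seam would consist of ridges with angle close to $\pi$, and Assumption 1 would exclude it. In dimension 3 the seam has codimension two, so the angle condition does not apply to it.

## 7 Future directions

It remains to find a practical value of $c_2$, and an efficient algorithm that works under Assumption 1 alone. In higher dimensions, Theorem 6.3 shows that some further hypothesis is necessary. Theorem 5.2(a) shows that this hypothesis only has to resolve gluings other than along common ridges, and it would be useful to find the weakest natural condition that does so.

## Appendix A: Proofs of Geometric Lemmas

**Proof of Lemma 3.1.** (a) For $x,x'\in|X|$, let $t=\sum_v(\lambda_v(x)-\lambda_v(x'))_+$. If $t>0$, separating the positive and negative coefficients gives $x-x'=t(y-y')$, with $y$ and $y'$ in disjoint cells. So $\|x-x'\|\ge t\ge|\lambda_v(x)-\lambda_v(x')|$.

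(b) By (a), every point of $|X|\cap B_r(x)$ lies in a cell containing $\rho$, and hence in $\operatorname{aff}\rho+N_\rho$.

Conversely, let $y\in(\operatorname{aff}\rho+N_\rho)\cap B_r(x)$. Then $y\in\operatorname{aff}\sigma$ for some $\sigma\supset\rho$, with non-negative coordinates outside $\rho$. A homothety of small ratio about the barycentre of $\rho$ takes $y$ into $\sigma$ and keeps $x$ in its cell. Applying (a) and rescaling gives $|\lambda_v^\sigma(y)-\lambda_v(x)|\le\|y-x\|<r$ for each vertex $v$ of $\rho$. Hence $y\in\sigma$. ∎

**Proof of Lemma 3.2.** Projecting along $L_\rho$, we may assume $u\perp L_\rho$ and replace $K$ by $N_\rho=\mathbb R_{\ge0}\nu\cup N'$. Here $N'=\emptyset$ if the ridge is free. Write $u=t\nu+u'$ with $u'\perp\nu$. The hypothesis is symmetric in $\pm u$, so we may take $t\ge0$.

First we bound $u'$. Choose $w\in N_\rho$ within $e$ of $r\nu/2-u$, so that $\|w\|\le r$. For $s\in[\frac12,1]$, the point $q_s=sw+u$ is within $e$ of $N_\rho$. Its norm is at least $r/4-r/20-e>r/6$.

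No point of norm greater than $r/6$ is within $e$ of both $\mathbb R_{\ge0}\nu$ and $N'$, because $(r/6-e)\sin\theta>2e$. Since $q_1$ is within $e$ of the ray, connectedness shows that $q_{1/2}$ is too. But $q_{1/2}$ is within $e/2$ of $r\nu/4+u/2$. Hence $\|u'\|\le3e$.

Next we bound $t$. If the ridge is free, then $-u$ is within $e$ of the ray, and so $t\le e$. Otherwise, let the unit vector $\nu'\in N'$ attain the ridge angle $\phi$. The point $q=r\nu'+t\nu$ is within $4e$ of $N_\rho$, and its distance from $\mathbb R\nu$ is $r\sin\phi>4e$. So it is within $4e$ of $N'$. The function
$$g(y)=\langle y,\nu\rangle\sin\phi-\operatorname{dist}(y,\mathbb R\nu)\cos\phi=\|y\|\sin\big(\phi-\angle(y,\nu)\big)$$
is 1-Lipschitz and is non-positive on $N'$. Hence $t\sin\phi=g(q)\le4e$.

In both cases, $\|u\|\le4e/\sin\theta+3e\le12e/\theta$. ∎

**Proof of Lemma 3.3.** Suppose $\|y-z\|\le r$. By Lemma 3.1, in $B_{9r}(z)$ the set $|Y|$ coincides with an affine subspace $F$, and $|X|$ coincides with $z+K$, where $K$ is the cone of Lemma 3.2 for the ridge containing $z$.

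Let $u=r\nu/10$, and take $w\in K$ with $\|w\|\le r$. The points $z$, $z+u$ and $z+w$ are within $h$ of $F$. So $z+w\pm u$ is within $3h$ of $F$, and hence within $4h$ of $z+K$. Lemma 3.2 gives $r/10\le48\delta$, a contradiction. ∎

**Proof of Lemma 3.4.** Let $t$ be the largest number in $(0,\frac12]$ satisfying
$$t|a-z|_\sigma\le r,\qquad t\operatorname{dist}(a,\operatorname{aff}\rho)\le r/10.$$
Put $s=1-t$ and $u=t(a-z)$. Let $A$ be the homothety with centre $a$ and ratio $s$, so that $A(z)=z+u$. Let $u'$ be the component of $u$ orthogonal to $L_\rho$. The point $z'=z+u-u'$ is $8r$-deep in $\rho$.

Let $K=L_\rho+N_\rho$. By Lemma 3.1, $|X|$ coincides with $z+K$ in $B_{8r}(z)$ and in $B_{8r}(z')$. Since $\mu_a(A(y))\ge\mu_a(y)$, the set $|Y|$ coincides with the $A$-invariant cone $\Gamma=a+N_a$ in $B_{9r}(z)$ and in $B_{9r}(z+u)$. All comparisons below take place in these balls.

Take $w\in K$ with $\|w\|\le r$. The point $z+w/s\in|X|$ is within $h$ of $\Gamma$. So is its image $z+u+w$ under $A$. Hence $w+u$ is within $2h$ of $K$.

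Likewise, $z'+w\in|X|$ is within $h$ of $\Gamma$. Its preimage $z+(w-u')/s$ is within $h/s$ of $\Gamma$, and so within $h/s+h$ of $z+K$. Hence $w-u'$, and therefore also $w-u$, is within $2h$ of $K$.

Lemma 3.2 now gives $t\operatorname{dist}(a,\operatorname{aff}\rho)\le24\delta<r/10$. So the second constraint on $t$ is not attained, and $1/t=\max\{2,|a-z|_\sigma/r\}$. ∎

## Appendix B: Proofs of Correctness Lemmas

**Proof of Lemma 4.1.** Let $y\in[x,x']$ satisfy $|y-x|_\tau\le\eta/2$. Then $\hat y$ is $\eta/2$-deep in $\tau$, so $|Y|\cap B_{\eta/2}(\hat y)\subset\tau$. If $\|y-\hat y\|\le\eta/4$, a nearest point of $|Y|$ to $y$ lies in this ball, and so $\|y-\hat y\|\le h$. By continuity, $\|y-\hat y\|\le h$ on this whole initial part of the segment. This proves the second claim. The first follows by extrapolating the affine function $y\mapsto y-\hat y$. ∎

**Proof of Lemma 4.3.** On $I_x$, the coordinates at the vertices of $\rho$ are at least $\eta/2$. Adding a vector of $h(\rho-\rho)$ changes them by at most $h$. So $J_x$ lies in a cell containing $x$, and by Lemma 4.1 it lies within $Ch$ of $\operatorname{aff}\tau$. Put
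$$Q_\rho=h(\hat\rho-\hat\rho)+D,\qquad E_x=\hat I_x+Q_\rho=\hat J_x+D.$$
The set $Q_\rho$ is convex and symmetric.

A common point of $E_x$ and $E_{x'}$ gives points of $J_x$ and $J_{x'}$ at distance at most $Ch$. By Lemma 3.1(a), their coordinates differ by at most $Ch$. Thus the cells $\rho$ belonging to all the sets $E_x$ through a given point are faces of one cell of $X$, and there are at most $2^{d+1}$ of them. It therefore suffices to prove the lemma when all the spokes have the same $\rho$. Write $Q=Q_\rho$.

We use a Vitali-type selection. Choose a maximal disjoint family among the sets $E_x$. It is finite, because these sets have volume at least $\operatorname{vol}D$ and lie in a bounded region. Any $E_x$ meets a chosen set $E_{x'}$, with spoke $(\rho,p',q')$ say. This gives $y\in I_x$ and $y'\in I_{x'}$ such that
$$\hat y-\hat y'\in2Q,\qquad |\lambda_v(y)-\lambda_v(y')|\le Ch\quad\text{for all }v.$$
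We recover $p$ from $y$ by
$$p=\sum_{v\in\rho}\lambda_v(y)\,v\Big/\sum_{v\in\rho}\lambda_v(y),$$
and $p'$ from $y'$ in the same way. Hence $p-p'\in Ch(\rho-\rho)$. Since $x\in[p,y]$, it follows that $\hat x\in[\hat p',\hat y']+CQ$.

For small $h$, the vectors of $CQ$ have $|\cdot|_\tau\le1$. Also $|x-x'|_\tau\le1$. So $\hat x\in G_{x'}+CQ$, where $G_{x'}$ is the part of $[\hat p',\hat q']$ within $|\cdot|_\tau$-distance $2$ of $\hat x'$. This segment has length at most $4\min\{1,|q'-p'|_\tau\}$, so at most $5/\gamma$ translates of $\hat I_{x'}$ cover it. By convexity,
$$\operatorname{vol}\big(G_{x'}+(C+1)Q\big)\le\frac5\gamma(C+1)^k\operatorname{vol}E_{x'}.$$
The sets on the left cover $\hat S+D$. Summing over the disjoint family proves the lemma. ∎

**Proof of Lemma 4.4.** Fix $0<\gamma\le\frac12$, and let $(\rho,p,q)$ be a long spoke at $x$. Moving from $x$ towards $q$, let $y$ be the first point at which some $\mu_i$ vanishes. Then $|y-x|_\tau\le1$, and $\|y-\hat y\|\le Ch$ by Lemma 4.1.

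Suppose all the other $\tau$-coordinates of $y$ are at least $\gamma$. Each vertex $v$ of $\rho$ has $\lambda_v(y)\ge\eta/2$. Lemma 3.4, applied at $\hat y$ with $X$ and $Y$ exchanged, gives $|\mu_i(v)|\le o(1)(1+|v-y|_\tau)$. Since $\rho$ has diameter at most $8/\eta$,
$$\mu_i(p)\le o(1)(1+|p-y|_\tau).$$
But $x\in[p,y]$, so
$$\mu_i(p)=\mu_i(x)\frac{|p-y|_\tau}{|x-y|_\tau}\ge\eta\max\{1,|p-y|_\tau\}.$$
These bounds are incompatible for small $\delta$. So a second coordinate of $y$ is less than $\gamma$. If $k=1$ this is impossible, and $S$ is empty.

If $k\ge2$, let $I_x$ be the segment of $|\cdot|_\tau$-length $\gamma$ from $y$ towards $q$. For small $h$, every point of $\hat J_x+D$ has all its coordinates in $[-1,2]$, and two of them in $[-3\gamma,3\gamma]$. The set of such points has volume at most $C\gamma^2$. Lemma 4.3 gives $m(S)\le C\gamma$, and $\gamma$ was arbitrary. ∎

**Proof of Lemma 5.1.** If $y^*\in\sigma$, take $x=y^*$. Otherwise, by (1), exactly one coordinate $\lambda^\sigma_{c'}(y^*)$ is negative. It is $o(1)$, and $\mu_a(y)\ge\eta$ for all vertices $a\ne c$ of $\tau$.

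Choose $t=o(1)$ so that $y_1=(1-t)y+tc$ satisfies $\lambda_{c'}^\sigma(y_1^*)=0$. Then $z=y_1^*$ is $\eta/2$-deep in the ridge $\rho$ opposite $c'$, and $\|z-y_1\|\le Ch$. For each vertex $a\neq c$ of $\tau$, we have $\mu_a(y_1)\ge\eta/2$, and $|a-z|_\sigma\le2$ by (1). Lemma 3.4 gives $\operatorname{dist}(a,\operatorname{aff}\rho)=o(1)$.

Let $g(w)=\langle w-z,\nu\rangle$, where $\nu$ is the inward unit normal of $\sigma$ at $\rho$. This is a positive multiple of $\lambda^\sigma_{c'}$, so $g(c)>0$. At the other vertices of $\tau$ we have $g=o(1)$. Hence $g(y)\ge-o(1)$, and so $-o(1)\le g(y^*)<0$.

The point $x=y^*-g(y^*)\nu$ lies in $\operatorname{aff}\rho$, within $o(1)$ of $y^*$. By Lemma 3.1(a) and (1), it has the required coordinates, and so it lies in $\rho$. ∎

## References

[1] Y. Bokor Bleile. Towards stratified space learning: 2-complexes. arXiv:2305.02724.

[2] Y. Bokor, K. Turner, C. Williams. Reconstructing linearly embedded graphs: a first step to stratified space learning. *Found. Data Sci.* 4 (2022). arXiv:2101.04375.

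[3] M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas, D. Morozov. Metric graph reconstruction from noisy data. *Int. J. Comput. Geom. Appl.* 22 (2012).

[4] F. Lecci, A. Rinaldo, L. Wasserman. Statistical analysis of metric graph reconstruction. *J. Mach. Learn. Res.* 15 (2014).

[5] P. Bendich, S. Mukherjee, B. Wang. Towards stratification learning through homology inference. arXiv:1008.3572.

[6] T. Mäder, L. Waas. From samples to persistent stratified homotopy types. arXiv:2206.08926.

[7] E. Aamari, C. Berenfeld. A theory of stratification learning. arXiv:2405.20066.

[8] S. A. H. Saberi, A. Najafi, A. Motahari, B. H. Khalaj. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.

[9] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

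[10] M. Gromov, L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Math. J.* 161 (2012).

[11] J. Cheeger, A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.* 191 (2013).
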